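\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}

\begin{document}

\title{A short proof of the low noise limit for convex-constrained\\ least squares under misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the mean of a random vector is estimated by projecting the vector onto a convex set that need not contain the mean. For locally polyhedral sets, Fang and Guntuboyina showed that the normalized misspecified and excess risks have a common low noise limit, the statistical dimension of a face of the tangent cone. We give a half-page proof of their theorem. It compares the least squares criterion at the estimator with its values at two feasible points, and it yields both limits at once. The proof uses no polyhedral geometry and works under a weaker hypothesis.
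\end{abstract}

\section{Introduction}

Consider an observation
\[
Y=\theta^*+\sigma Z,
\]
where $\theta^*\in\R^n$ is unknown, $\sigma>0$ is the noise level, and the random vector $Z$ satisfies $\E\norm{Z}^2<\infty$. Given a nonempty closed convex set $\C\subseteq\R^n$, the constrained least squares estimator is $\hat\theta(Y):=\Pi_\C(Y)$, the point of $\C$ nearest to $Y$. The model is \textit{misspecified} if $\theta^*\notin\C$. The estimator then targets $\theta_0:=\Pi_\C(\theta^*)$, and its accuracy is measured by the \textit{misspecified risk} and the \textit{excess risk},
\[
M(\hat\theta,\theta^*):=\E\norm{\hat\theta(Y)-\theta_0}^2,
\qquad
E(\hat\theta,\theta^*):=\E\norm{\hat\theta(Y)-\theta^*}^2-\norm{\theta_0-\theta^*}^2 .
\]

The known results on these risks involve the \textit{tangent cone}
\[
T_\C(\theta_0):=\operatorname{cl}\{\alpha(\theta-\theta_0):\alpha\ge0,\ \theta\in\C\}
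\]
and the (generalized) \textit{statistical dimension} $\delta(T):=\E\norm{\Pi_T(Z)}^2$ of a closed convex cone $T$. When $\theta^*\in\C$ the two risks coincide, and Oymak and Hassibi \cite{OH} proved that after division by $\sigma^2$ they tend to $\delta(T_\C(\theta_0))$ as $\sigma\downarrow0$. Bellec \cite{Bellec} showed that $\sigma^2\delta(T_\C(\theta_0))$ bounds both risks for every $\theta^*$. Fang and Guntuboyina \cite[Theorem 3.1]{FG} discovered that under misspecification the limit can be much smaller than this bound suggests. If $\C$ is locally polyhedral at $\theta_0$, then
\begin{equation}\label{eq:limit}
\lim_{\sigma\downarrow0}\frac{1}{\sigma^2}M(\hat\theta,\theta^*)
=\lim_{\sigma\downarrow0}\frac{1}{\sigma^2}E(\hat\theta,\theta^*)
=\delta(\K),
\qquad\text{where }\K:=T_\C(\theta_0)\cap(\theta^*-\theta_0)^\perp .
\end{equation}
Their proof analyzes the faces of the tangent cone to show that $\hat\theta(Y)-\theta_0$ lies exactly in $(\theta^*-\theta_0)^\perp$ when $Y$ is near $\theta^*$.

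The purpose of this paper is to give a simpler proof of \eqref{eq:limit}, in which this exact statement is never needed. After rescaling by $\sigma$, the least squares criterion becomes the squared distance to $Z$ plus a nonnegative penalty for leaving $(\theta^*-\theta_0)^\perp$. \textit{This penalty is also the difference between the two normalized losses.} Comparing the estimator with $\theta_0$ bounds both losses, and comparing it with $\theta_0+\sigma\Pi_\K(Z)$ identifies both limits.

The techniques are classical. Comparison with a feasible point is the ``basic inequality'' of least squares theory \cite{vdG}, and our passage to the limit is the textbook convergence argument for exterior penalty methods \cite{FM}. The closest earlier work besides \cite{FG} is that of Mignot \cite{Mignot} and Haraux \cite{Haraux}. Our proof shows along the way that $\Pi_\K$ is the directional derivative of $\Pi_\C$ at $\theta^*$, and this fact is theirs. Rescaled criteria like ours also underlie the variational approach to such derivatives \cite{Noll}. In statistics, Al-Ghattas \cite{AG} used directional derivatives of projections to reprove the well-specified limit, and Brunel \cite{Brunel} used them to find limit laws of constrained $M$-estimators. Our contribution is the direct derivation of \eqref{eq:limit}, which invokes none of these results.

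Section~\ref{sec:background} recalls the two facts about projections that we need. The theorem is stated and proved in Section~\ref{sec:main}, and nothing after that section is used in its proof. Section~\ref{sec:example} gives a non-polyhedral example. Section~\ref{sec:discussion} compares the available arguments and treats general convex sets.

\section{Background and Notation}\label{sec:background}

We write $v^\perp:=\{u\in\R^n:\inner{u,v}=0\}$, and $B_r(0)$ for the closed Euclidean ball of radius $r$ about the origin. Both $T_\C(\theta_0)$ and $\K$ are closed convex cones.

Let $S\subseteq\R^n$ be nonempty, closed and convex, and let $x\in\R^n$. We use two standard facts \cite{HL}. First, $S$ has exactly one point $\Pi_S(x)$ nearest to $x$. Second, this point is characterized within $S$ by
\begin{equation}\label{eq:opt}
\inner{x-\Pi_S(x),\,s-\Pi_S(x)}\le0\qquad\text{for all }s\in S.
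\end{equation}

\section{Main theorem: low noise limit of the two risks}\label{sec:main}

We state the result under the only geometric property that the proof uses.

\begin{theorem}[Low noise limit]\label{thm:main}
Let $\C\subseteq\R^n$ be nonempty, closed and convex, let $\theta^*\in\R^n$, and let $Y=\theta^*+\sigma Z$ with $\E\norm{Z}^2<\infty$. Put $\theta_0=\Pi_\C(\theta^*)$ and $\K=T_\C(\theta_0)\cap(\theta^*-\theta_0)^\perp$. Suppose that each $a\in\K$ satisfies
\begin{equation}\label{eq:feasible}
\theta_0+\sigma a\in\C\qquad\text{for all sufficiently small }\sigma>0.
\end{equation}
Then $\sigma^{-2}M(\hat\theta,\theta^*)$ and $\sigma^{-2}E(\hat\theta,\theta^*)$ both tend to $\delta(\K)$ as $\sigma\downarrow0$.
\end{theorem}

This contains \cite[Theorem 3.1]{FG} in full. That theorem assumes that $\E Z=0$, that $T_\C(\theta_0)$ is polyhedral, and that
\[
T_\C(\theta_0)\cap B_{r^*}(0)=(\C-\theta_0)\cap B_{r^*}(0)\qquad\text{for some }r^*>0.
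\]
The last assumption alone gives $\theta_0+\sigma a\in\C$ as soon as $\sigma\norm{a}\le r^*$.

For a polyhedron $\C=\{x:\inner{c_j,x}\le b_j,\ j=1,\dots,m\}$, condition \eqref{eq:feasible} can also be seen directly. If the $j$th constraint is tight at $\theta_0$, then $\inner{c_j,a}\le0$ for all $a\in T_\C(\theta_0)$, and the other constraints remain slack for small $\sigma$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Translate $\C$ and $\theta^*$ so that $\theta_0=0$, and define
\[
u_\sigma:=\frac{\hat\theta(Y)}{\sigma}\in T_\C(0),
\qquad
p_\sigma:=-\frac{2}{\sigma}\inner{\theta^*,u_\sigma}.
\]
Since $\Pi_\C(\theta^*)=0$, we have $p_\sigma\ge0$ by \eqref{eq:opt}. The normalized risks are
\begin{equation}\label{eq:risks}
\sigma^{-2}M(\hat\theta,\theta^*)=\E\norm{u_\sigma}^2,
\qquad
\sigma^{-2}E(\hat\theta,\theta^*)=\E\big[\norm{u_\sigma}^2+p_\sigma\big].
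\end{equation}

Fix the value of $Z$. For every $a\in\R^n$,
\[
\norm{Y-\sigma a}^2=\norm{\theta^*}^2+2\sigma\inner{\theta^*,Z}
+\sigma^2\Big(\norm{Z-a}^2-\frac2\sigma\inner{\theta^*,a}\Big).
\]
Because $\sigma u_\sigma$ is the point of $\C$ nearest to $Y$, and $\K\subseteq(\theta^*)^\perp$, it follows that
\begin{equation}\label{eq:basic}
\norm{Z-u_\sigma}^2+p_\sigma\le\norm{Z-a}^2
\qquad\text{whenever $a\in\K$ and $\sigma a\in\C$.}
\end{equation}

\textit{First take $a=0$.} This gives
\begin{equation}\label{eq:bounds}
\norm{u_\sigma}\le2\norm{Z},\qquad 0\le p_\sigma\le\norm{Z}^2 .
\end{equation}
So $u_\sigma$ is bounded, and $\inner{\theta^*,u_\sigma}=-\sigma p_\sigma/2\to0$. Since $T_\C(0)$ is closed, every limit point of $u_\sigma$ as $\sigma\downarrow0$ lies in $\K$.

\textit{Next take $a=\Pi_\K(Z)$,} which \eqref{eq:feasible} allows for small $\sigma$. By \eqref{eq:basic}, every limit point of $u_\sigma$ is at least as close to $Z$ as $\Pi_\K(Z)$ is. As it lies in $\K$, it equals $\Pi_\K(Z)$. Hence $u_\sigma\to\Pi_\K(Z)$, and the same inequality then forces $p_\sigma\to0$.

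Thus both integrands in \eqref{eq:risks} tend to $\norm{\Pi_\K(Z)}^2$. By \eqref{eq:bounds} they lie between $0$ and $5\norm{Z}^2$, so dominated convergence completes the proof.
\end{proof}

\section{Example: the positive semidefinite cone}\label{sec:example}

Condition \eqref{eq:feasible} holds whenever $\C$ is a closed convex cone and $\theta_0=0$, since then $\K\subseteq T_\C(0)=\C$. This gives examples outside the locally polyhedral setting.

\begin{corollary}[Positive semidefinite cone]
In the space of symmetric $d\times d$ matrices with the trace inner product, let $\C$ be the positive semidefinite cone and let $Z$ be standard Gaussian. If $\theta^*$ is negative semidefinite with a $k$-dimensional kernel, then both normalized risks tend to $k(k+1)/4$ as $\sigma\downarrow0$.
\end{corollary}

\begin{proof}
For $x\in\C$ we have $\operatorname{tr}(\theta^*x)\le0$, with equality exactly when the range of $x$ lies in $\ker\theta^*$. Hence $\theta_0=0$ by \eqref{eq:opt}, and $\K$ is an isometric copy of the $k\times k$ positive semidefinite cone. That cone has statistical dimension $k(k+1)/4$ \cite{ALMT}.
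\end{proof}

The exact orthogonality on which the original proof rests can fail here. Take
\begin{equation}\label{eq:example}
\theta^*=\begin{pmatrix}-1&0\\0&0\end{pmatrix},
\qquad
z=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\end{equation}
For every $\sigma>0$ the matrix $\theta^*+\sigma z$ has negative determinant, so it has exactly one positive eigenvalue $\lambda$. A corresponding unit eigenvector $v$ has $v_1\ne0$. Therefore $\inner{\theta^*,\Pi_\C(\theta^*+\sigma z)}=-\lambda v_1^2\ne0$, however small $\sigma$ is.

\section{Further discussion}\label{sec:discussion}

\subsection{Comparison with other arguments}

The only proof of \eqref{eq:limit} that we know in the literature is the original one. It describes the largest face of a polyhedral cone inside a supporting hyperplane \cite[Lemma A.1]{FG}, and deduces exact orthogonality from the finiteness of the set of faces \cite[Lemma 3.5]{FG}. It then replaces $\Pi_\C$ locally by the projection onto the translated tangent cone, reduces that projection to $\Pi_\K$, and splits each risk into a local part and a tail. None of these steps occurs in Section~\ref{sec:proof}.

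Two other proofs can be assembled from the optimization literature. Each is brief only if a theorem containing the main difficulty is quoted.

The first quotes the identity $\Pi_\C(\theta^*+h)=\theta_0+\Pi_\K(h)$, valid for polyhedral $\C$ and small $h$. This is a form of Robinson's reduction lemma; see \cite[Section 2E]{DR} and \cite[Section 4.1]{FP}. It is essentially what Fang and Guntuboyina prove. Any proof of it must use more about $\C$ than \eqref{eq:feasible}, such as finitely many faces or generators, because the identity is false in example \eqref{eq:example}.

The second quotes the theorem of Mignot and Haraux \cite{Mignot,Haraux}, which gives $u_\sigma\to\Pi_\K(Z)$. The usual proof of that theorem also considers limit points. It bounds $u_\sigma$ by non-expansiveness, combines the optimality conditions at $\theta^*$ and at $Y$, and passes to the limit to verify the optimality conditions for the projection onto $\K$. The excess risk then needs a further argument, since convergence of $u_\sigma$ by itself gives only $\sigma p_\sigma\to0$, and since $p_\sigma$ must also be dominated. In Section~\ref{sec:proof}, the single inequality \eqref{eq:basic} supplies the boundedness, the limit of $u_\sigma$, the limit of $p_\sigma$, and the dominating function.

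\subsection{General convex sets}\label{sec:general}

Some hypothesis is needed in Theorem~\ref{thm:main}, because \eqref{eq:limit} fails for the Euclidean ball \cite[Proposition 5.1]{FG}. However, the comparison with $a=0$ did not use \eqref{eq:feasible}, and one half of \eqref{eq:limit} is always true. The following result is proved in Appendix~\ref{app}.

\begin{proposition}[General convex sets]\label{prop:general}
Consider the setting of Theorem~\ref{thm:main} without assumption \eqref{eq:feasible}.
\begin{enumerate}
\item[(a)] We always have $\limsup_{\sigma\downarrow0}\sigma^{-2}M(\hat\theta,\theta^*)\le\limsup_{\sigma\downarrow0}\sigma^{-2}E(\hat\theta,\theta^*)\le\delta(\K)$.
\item[(b)] If \eqref{eq:feasible} holds for all $a$ in a dense subset of $\K$, then \eqref{eq:limit} holds.
\end{enumerate}
\end{proposition}

By part (a), the low noise improvement from $\delta(T_\C(\theta_0))$ to at most $\delta(\K)$ occurs for every closed convex set. Brunel \cite{Brunel} makes a related observation about the asymptotic error of a projected sample mean.

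The hypothesis of part (b) is the \textit{polyhedricity} condition of \cite{Mignot,Haraux}. When $\theta^*\in\C$ it holds automatically: the vectors $\alpha(\theta-\theta_0)$ with $\alpha\ge0$ and $\theta\in\C$ satisfy \eqref{eq:feasible} by convexity, and they are dense in $\K=T_\C(\theta_0)$. So the same argument also recovers the limit of Oymak and Hassibi.

\appendix

\section{Proof of Proposition~\ref{prop:general}}\label{app}

We keep the notation of Section~\ref{sec:proof} and write $w:=\Pi_\K(Z)$. Assumption \eqref{eq:feasible} was not used to prove \eqref{eq:risks}--\eqref{eq:bounds}, nor to show that all limit points of $u_\sigma$ lie in $\K$.

(a) The first inequality holds because $p_\sigma\ge0$. Applying \eqref{eq:opt} with $S=\C$, $x=Y$ and $s=0$ gives $p_\sigma\le2\inner{Z-u_\sigma,u_\sigma}$, that is,
\[
\norm{u_\sigma}^2+p_\sigma\le\norm{Z}^2-\norm{Z-u_\sigma}^2 .
\]
Since $u_\sigma$ is bounded and its limit points lie in $\K$, the limit superior of the right side is at most $\norm{Z}^2-\norm{Z-w}^2$. This equals $\norm{w}^2$, because \eqref{eq:opt} with $S=\K$, $x=Z$ and $s\in\{0,2w\}$ gives $\inner{Z-w,w}=0$. The reverse Fatou lemma, with dominating function $\norm{Z}^2$, yields the claim.

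(b) For each $a$ in the dense subset, \eqref{eq:basic} holds for all small $\sigma$. Letting $\sigma\downarrow0$ and then $a\to w$, we obtain
\[
\limsup_{\sigma\downarrow0}\big(\norm{Z-u_\sigma}^2+p_\sigma\big)\le\norm{Z-w}^2 .
\]
Every limit point of $u_\sigma$ is thus a point of $\K$ at least as close to $Z$ as $w$ is. Hence $u_\sigma\to w$, and the display then gives $p_\sigma\to0$. Dominated convergence applies as before. \qed

\end{document}
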